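# Model Checking Extended Computation Tree Logic by Two Fixed Points of One Operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Axelsson, Hague, Kreutzer, Lange and Latte proved that CTL can be model checked over finite transition systems in polynomial time, even when until is refined by pushdown automata and release by deterministic pushdown automata. We give a short, self-contained proof. It uses one monotone operator, the classical saturation rule, whose least fixed point decides until and whose greatest fixed point decides release. No Büchi automata, cycle detection or normal forms for pushdown rules are needed.

We also derive the other two bounds of their theorem: EXPTIME when release carries nondeterministic visibly pushdown automata, and PSPACE when it carries nondeterministic finite automata.

## 1 Introduction

Model checking plain CTL is easy to explain [9]. Subformulas are evaluated bottom-up, until by a least fixed point and release by a greatest one.

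Extended Computation Tree Logic [3] attaches a language to each of these operators, which selects the positions on a path that count. This makes non-regular properties expressible. The main result of [3] is that model checking over finite systems nevertheless stays polynomial, with pushdown automata on until and deterministic pushdown automata on release.

The proof in [3] builds products of the system with the automata and then invokes two results on pushdown systems: reachability for until, and LTL model checking for release. The second is the heavier one. In its standard proofs one first computes how stack symbols can be popped, then builds a graph from this information, and then decomposes infinite runs so as to match them with cycles of that graph.

We show that the last two stages can be dropped. Give the pushdown system a state $\top$ that just empties the stack, and take the usual rule for computing how symbols can be popped. Its least fixed point describes the configurations that reach $\top$. Its greatest fixed point describes those that reach $\top$ or have an infinite run. These are exactly the conditions needed for until and release, so the explanation for plain CTL carries over.

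This gives all three upper bounds of [3, Thm. 6.1]. Deterministic automata may block or perform $\varepsilon$-moves forever, and systems may have dead ends. None of this calls for a separate elimination procedure. The only external theorem we use is Savitch's, and only for the PSPACE bound.

Sect. 2 fixes the definitions and Sect. 3 discusses earlier methods. Sect. 4 contains the proof, and Sect. 5 concludes.

## 2 Extended Computation Tree Logic

A *transition system* $\mathcal T=(S,\to,\ell)$ has transitions $s\xrightarrow{a}t$ labelled from a finite alphabet $\Sigma$, and a set $\ell(s)$ of propositions at each state. A *walk* is a finite or infinite sequence $s_0\xrightarrow{a_1}s_1\xrightarrow{a_2}\cdots$. A *path* is a walk that is infinite or ends in a *dead end*, that is, a state without outgoing transitions. Every walk extends to a path.

A *pushdown automaton* (PDA) has states $Q$, final states $F$, a stack alphabet $\Gamma$, an initial configuration $q_0w_0$, and finitely many rules $pX\xrightarrow{a}q\alpha$ with $a\in\Sigma\cup\{\varepsilon\}$, $X\in\Gamma$ and $\alpha\in\Gamma^*$. Such a rule reads $a$ and takes a configuration $pXw$ to $q\alpha w$. We call $pX$ the *head* of $pXw$. A word is accepted if some computation reads it and ends in a final state. We assume that the stack never becomes empty; otherwise put a fresh symbol without rules below $w_0$.

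The automaton is *deterministic* (a DPDA) if each head has at most one rule for each $a\in\Sigma\cup\{\varepsilon\}$, and a head with an $\varepsilon$-rule has no other rule.

A *visibly pushdown automaton* (VPA) [2] is nondeterministic, has no $\varepsilon$-moves, and starts with the stack $\bot$. Its alphabet is partitioned into calls, returns and internal letters. A transition on a call pushes one symbol other than $\bot$. A transition on a return tests the top symbol and pops it unless it is $\bot$. A transition on an internal letter leaves the stack alone. Only returns inspect the stack. (If all moves may inspect and rewrite the top symbol, keep that symbol in the state.) NFA stands for nondeterministic finite automaton.

For classes $\mathfrak A,\mathfrak B$ of automata, the logic CTL[$\mathfrak A,\mathfrak B$] has the formulas

$$\varphi ::= x \mid \neg\varphi \mid \varphi\vee\varphi \mid \mathtt E(\varphi\,\mathtt U^{\mathcal A}\varphi)\mid \mathtt E(\varphi\,\mathtt R^{\mathcal B}\varphi),$$

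where $x$ is a proposition, $\mathcal A\in\mathfrak A$ and $\mathcal B\in\mathfrak B$. Propositions and Boolean connectives have their usual meaning. Furthermore:

- $s\models\mathtt E(\varphi\,\mathtt U^{\mathcal A}\psi)$ iff some path from $s$ has a position $n$ such that $a_1\ldots a_n\in L(\mathcal A)$, $s_n\models\psi$, and $s_i\models\varphi$ for all $i<n$.
- $s\models\mathtt E(\varphi\,\mathtt R^{\mathcal B}\psi)$ iff on some path from $s$, every position $n$ with $a_1\ldots a_n\in L(\mathcal B)$ satisfies $s_n\models\psi$ or $s_i\models\varphi$ for some $i<n$.

The size of a formula counts its distinct subformulas and the sizes of its automata.

*Example.* In the buffer scenario of [3], let a DPDA $\mathcal B$ accept the words with more consume than produce actions. Then $\mathtt E(\mathtt{tt}\,\mathtt U^{\mathcal B}\mathtt{tt})$ says that the buffer can underflow, and $\mathtt E(\mathtt{ff}\,\mathtt R^{\mathcal B}\mathtt{ff})$ says that some path avoids underflow throughout.

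## 3 Related Methods

Bottom-up evaluation, the use of a product, and the treatment of NFA by determinising on the fly all follow [3]. Lemma 4.5 is the determinisation of Alur and Madhusudan [2], slightly rearranged and proved here for completeness.

Our operator is the saturation rule of Bouajjani, Esparza and Maler [5] and of Finkel, Willems and Wolper [11]. The least fixed point half of Lemma 4.2 is classical. So is the idea of cutting a run when a lower stack symbol is first exposed, which goes back to Büchi. Carayol and Hague [7] survey this history.

For infinite runs, the shortest earlier polynomial-time arguments known to us are those of Esparza et al. [10] and Alur et al. [1]. They follow the three stages described in the introduction. They also handle Büchi conditions, which release does not need.

Closest to our treatment of release are the algorithms of Cachat [6] and of Hague and Ong [12] for pushdown games. These already compute greatest fixed points on automata, using alternating automata and a projection between copies of the states, and they take exponential time. Lemma 4.2 can be seen as a one-player, single-fixed-point instance of that idea, in which a set of triples suffices.

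There is also a parallel in operational semantics. Leroy and Grall [13] study the coinductive reading of ordinary evaluation rules. Charguéraud [8] and Bach Poulsen and Mosses [4] capture divergence by a special outcome that passes through the rest of the computation. The state $\top$ plays that role here.

What we contribute is the direct proof of the greatest fixed point half of Lemma 4.2, and a reduction of release to exactly that statement.

## 4 Model Checking

The input consists of a finite transition system, one of its states and a formula. The question is whether the formula holds in that state.

**Theorem 4.1** ([3, Thm. 6.1]). *Model checking finite transition systems is*

1. *in P for* CTL[PDA,DPDA],
2. *in EXPTIME for* CTL[PDA,VPA],
3. *in PSPACE for* CTL[PDA,NFA].

We compute the set of states satisfying each subformula, bottom-up, and then treat that subformula as a proposition. Boolean connectives are immediate. It therefore suffices to decide $\mathtt E(x\,\mathtt U^{\mathcal A}y)$ and $\mathtt E(x\,\mathtt R^{\mathcal B}y)$ for propositions $x,y$ within the stated bounds. Both cases rest on one lemma.

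### 4.1 The Two Fixed Points

A *pushdown system* has finitely many control states $C$, a finite stack alphabet $\Gamma$, and finitely many unlabelled rules $pX\to q\alpha$. Its sequences of moves are called *runs*. Here the stack may become empty. We write such a configuration as just its control state; it has no successor.

Our systems have a *sink* $\top\in C$, whose rules are exactly $\top X\to\top$ for all $X\in\Gamma$. Let

$$\mathit{Reach}=\{c\mid c\to^*\top\},\qquad \mathit{Inf}=\{c\mid \text{some infinite run starts in } c\}.$$

Regard a set $R\subseteq C\times\Gamma\times C$ as the transition relation of an NFA with states $C$. Write $p\xRightarrow{w}_R q$ if this NFA can go from $p$ to $q$ reading $w$. Define

$$L(R)=\{pw\mid p\xRightarrow{w}_R\top\},$$

$$\sigma(R)=\{(p,X,q)\mid r\xRightarrow{\alpha}_R q\text{ for some rule } pX\to r\alpha\}.$$

The operator $\sigma$ is monotone. Iterating it from the empty set and from the full set therefore yields fixed points $\mu$ and $\nu$, respectively, after at most $|C|^2|\Gamma|$ rounds. By induction on the rounds, $\sigma(R)\subseteq R$ implies $\mu\subseteq R$, and $R\subseteq\sigma(R)$ implies $R\subseteq\nu$. A round just simulates an NFA on the right-hand side of each rule. Hence membership in $L(\mu)$ and in $L(\nu)$ is decidable in polynomial time.

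**Lemma 4.2.** *In a pushdown system with a sink, $L(\mu)=\mathit{Reach}$ and $L(\nu)=\mathit{Reach}\cup\mathit{Inf}$.*

*Proof.* **Any fixed point.** Let $R=\sigma(R)$. By the definition of $\sigma$,

$$pXw\in L(R)\iff r\alpha w\in L(R)\text{ for some rule }pX\to r\alpha.$$

The only member of $L(R)$ with an empty stack is $\top$. So $L(R)$ contains $\top$, is closed under predecessors, and contains a successor of each of its members other than $\top$. Therefore

$$\mathit{Reach}\subseteq L(R)\subseteq\mathit{Reach}\cup\mathit{Inf}.$$

It remains to prove $L(\mu)\subseteq\mathit{Reach}$ and $\mathit{Inf}\subseteq L(\nu)$.

**The least one.** Let $R=\{(p,X,q)\mid pX\to^*q\}$. Concatenating runs shows that $p\xRightarrow{w}_Rq$ implies $pw\to^*q$. Hence $\sigma(R)\subseteq R$, and $L(\mu)\subseteq L(R)\subseteq\mathit{Reach}$.

**The greatest one.** Write $c\leadsto q$ if $c\to^*q$, or if $c\in\mathit{Inf}$ and $q=\top$. Let $R=\{(p,X,q)\mid pX\leadsto q\}$. We claim that

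$$pw\leadsto q\quad\text{implies}\quad p\xRightarrow{w}_Rq.\tag{$*$}$$

We use induction on $|w|$. If $w$ is empty then $p=q$. Otherwise let $w=Xv$ and take a run witnessing $pXv\leadsto q$. A move lowers the stack by at most one symbol, so there are two cases.

- The run reaches stack height $|v|$. The first such configuration has the form $mv$, where $pX\to^*m$ and $mv\leadsto q$. So $(p,X,m)\in R$, and $m\xRightarrow{v}_Rq$ by induction.
- The run stays above height $|v|$. Then it is infinite, $q=\top$, and erasing $v$ throughout gives an infinite run from $pX$. So $(p,X,\top)\in R$, and $\top\xRightarrow{v}_R\top$ by the rules of the sink.

This proves $(*)$. If $(p,X,q)\in R$, a witnessing run begins with a move $pX\to r\alpha$ such that $r\alpha\leadsto q$. By $(*)$, $(p,X,q)\in\sigma(R)$. Thus $R\subseteq\sigma(R)$, and so $R\subseteq\nu$. Applying $(*)$ once more gives $\mathit{Inf}\subseteq L(R)\subseteq L(\nu)$. □

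The sink matters even when no run enters it. With the single rule $pX\to pXY$ and no sink, $\nu$ is empty although $pX$ runs forever. With the sink, the triple $(p,X,\top)$ sustains itself by means of $(\top,Y,\top)$.

### 4.2 Until and Release

The *product* of a transition system and a PDA is the pushdown system with control states $S\times Q$, a sink $\top$, and the rules

$$\begin{aligned}
(t,p)X&\to(t',q)\alpha &&\text{for each rule } pX\xrightarrow{a}q\alpha\text{ and transition } t\xrightarrow{a}t',\\
(t,p)X&\to(t,q)\alpha &&\text{for each rule } pX\xrightarrow{\varepsilon}q\alpha\text{ and state } t.
\end{aligned}$$

It has polynomial size. Its runs from $c_s=(s,q_0)w_0$ are those obtained by pairing a walk from $s$ with a computation that reads the walk's actions. An *exit* at a head $(t,p)X$ is an additional rule $(t,p)X\to\top$.

**Lemma 4.3.** *For a finite transition system and a PDA $\mathcal A$, deciding $s\models\mathtt E(x\,\mathtt U^{\mathcal A}y)$ is in P.*

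*Proof.* Delete all transitions that leave states not satisfying $x$. The formula holds at $s$ in the original system iff some remaining finite walk from $s$ reads a word of $L(\mathcal A)$ and ends in a state satisfying $y$.

Form the product with $\mathcal A$, and add exits at all heads $(t,p)X$ with $p\in F$ and $y\in\ell(t)$. Such a walk exists iff $c_s\in\mathit{Reach}$. By Lemma 4.2 this means $c_s\in L(\mu)$. □

**Lemma 4.4.** *For a finite transition system and a DPDA $\mathcal B$, deciding $s\models\mathtt E(x\,\mathtt R^{\mathcal B}y)$ is in P.*

*Proof.* Delete all transitions that leave states satisfying $x$. Call a path of the new system *safe* if $y\in\ell(s_n)$ whenever $a_1\ldots a_n\in L(\mathcal B)$. The formula holds at $s$ in the original system iff a safe path starts in $s$. Indeed, a witness cut at its first $x$-state, if it has one, is a safe path. Conversely, any extension of a safe path to a path of the original system is a witness.

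From now on we work in the new system and its product with $\mathcal B$.

- A control state $(t,p)$ is *bad* if $p\in F$ and $y\notin\ell(t)$.
- A head $(t,p)X$ is *stopping* if $pX$ has no $\varepsilon$-rule, and either $t$ is a dead end or some transition $t\xrightarrow{a}t'$ is *refused*, meaning that $pX$ has no $a$-rule.
- A run from $c_s$ is *complete* if it is infinite or ends in a stopping head.

Given a path $\pi$ from $s$, let $\mathcal B$ run on the actions of $\pi$ for as long as it can move. Let $\rho(\pi)$ be the resulting run of the product. By determinism, every computation on a prefix of these actions is an initial part of this one. Hence $\pi$ is safe iff $\rho(\pi)$ visits no bad state.

The runs $\rho(\pi)$ are exactly the complete runs. If $\rho(\pi)$ is finite, then at its end no $\varepsilon$-rule applies, and either $\pi$ has ended or its next transition is refused. So the last head is stopping. Conversely, take a complete run and a walk underlying it, and extend the walk to a path $\pi$. If the run is finite and does not stop at a dead end, begin the extension with a refused transition. The computation of $\mathcal B$ is then infinite or cannot be continued along $\pi$, so the run is $\rho(\pi)$.

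Thus a safe path starts in $s$ iff some complete run avoids the bad states. Add exits at all stopping heads. Then delete every rule, exits included, whose left-hand side has a bad control state. In the resulting system, the condition becomes $c_s\in\mathit{Reach}\cup\mathit{Inf}$. By Lemma 4.2 this means $c_s\in L(\nu)$. □

Lemmas 4.3 and 4.4 prove Part 1 of Theorem 4.1.

### 4.3 Nondeterministic Automata on Release

Part 2 follows by applying Part 1 after the following translation of the release automata.

**Lemma 4.5** (after [2]). *From a VPA one can construct an equivalent DPDA in exponential time.*

*Proof.* Match the calls and returns of a word $u$ like brackets, and say that an unmatched call is *pending*. The *anchor* of $u$ is the position just after its last pending call, or its beginning if there is none. Let $M(u)$ consist of the pairs $(p,q)$ such that some computation of the VPA on $u$, from an initial configuration, is in state $p$ at the anchor and in state $q$ at the end.

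After reading $u$, the DPDA is in state $M(u)$. Above $\bot$, its stack holds a pair $(M(v),c)$ for each prefix $vc$ that ends in a pending call, with the latest on top. It starts in the identity relation on the initial states. It accepts when some pair in its state has a final second component. On a letter $a$ it proceeds as follows.

- If $a$ is internal, or a return with no call pending, then $M(ua)$ is $M(u)$ composed with the $a$-transitions. For a return, only those testing $\bot$ are used. The stack is unchanged.
- If $a$ is a call, push $(M(u),a)$. The set $M(ua)$ consists of the pairs $(r,r)$ such that an $a$-transition leads to $r$ from a second component of $M(u)$.
- If $a$ is a return matching a call $c$, write $u=vcw$ and pop $(M(v),c)$. Then $(p,q)\in M(ua)$ iff there are $(p,p')\in M(v)$, $(r,r')\in M(u)$ and a symbol $X$ such that the VPA can go from $p'$ to $r$ on $c$ pushing $X$, and from $r'$ to $q$ on $a$ popping $X$.

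The first two updates are immediate from the definition. In the third, $ua$ and $v$ have the same anchor, and the anchor of $u$ follows $c$. So every computation on $ua$ splits as described. Conversely, the pieces can be joined, because a computation on the well-matched word $w$ neither inspects nor changes the stack beneath it.

The DPDA has $2^{|Q|^2}$ states and at most $2^{|Q|^2}|\Sigma|+1$ stack symbols, and each rule is computable in polynomial time. □

For Part 3, until is handled by Lemma 4.3, so only release remains.

**Lemma 4.6.** *For a finite transition system and an NFA $\mathcal B$, deciding $s\models\mathtt E(x\,\mathtt R^{\mathcal B}y)$ is in PSPACE.*

*Proof.* View the subset automaton of $\mathcal B$ as a DPDA that never changes its one-symbol stack. Consider, without building it, the pushdown system from Lemma 4.4. At most $N=|S|\cdot2^{|Q|}+1$ configurations are reachable from $c_s$. Each has polynomial size, and its successors are computable in polynomial time from the input.

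A run of $N$ moves repeats a configuration. So $c_s\in\mathit{Reach}\cup\mathit{Inf}$ iff some run from $c_s$ reaches $\top$ or makes $N$ moves. Such a run can be guessed move by move, with a binary counter, in polynomial space. Savitch's theorem, NPSPACE = PSPACE [14], gives the claim. □

Bottom-up evaluation stores only one subset of $S$ per subformula, so Part 3 follows. This completes the proof of Theorem 4.1. □

## 5 Conclusion and Further Work

Over finite systems, until with a PDA and release with a DPDA are decided by the least and the greatest fixed point of the saturation operator, each applied to a product system. The bounds for VPA and NFA follow by determinisation. The lower bounds in [3], and its results on satisfiability and on infinite systems, are separate theorems that we have not revisited.

A natural next step is to look for an equally short argument for release under fairness constraints, where one would expect the two fixed points to be nested.
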